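\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\lea}{\stackrel{{}_+}{<}}
\newcommand{\gea}{\stackrel{{}_+}{>}}
\newcommand{\eqa}{\stackrel{{}_+}{=}}
\newcommand{\Ki}{K_{\mathrm{impl}}}

\begin{document}

\title{The Information in an Implicit Description}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set can be described explicitly, by a program that lists it and halts, or implicitly, by a program that enumerates it and reports the logarithm of its size. We ask whether short implicit descriptions must disclose information that the set itself does not contain. For the shortest ones this can happen in the strongest way: they can be almost independent of the set they describe, and they can compute an element that is random given the complete list of the set. Hence explicit typicality does not imply implicit typicality, whatever the universal machine. This settles a point left open by G\'acs, Tromp, and Vit\'anyi. Our main result is that the disclosure can always be avoided at logarithmic cost. Every finite set $S$ has polynomially many implicit descriptions $p$, each within $O(\log n)$ bits of the shortest, such that for every string $y$ almost all of them satisfy $K(y\mid p)\ge K(y\mid S)-O(\log n)$. Here $n$ bounds $K(S)$, $\log|S|$, and $K(y\mid S)$. Thus the law of information non-increase extends to descriptions that cannot be computed from their object. The logarithmic allowance in length is necessary.
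\end{abstract}

\begin{IEEEkeywords}
Algorithmic statistics; enumeration of finite sets; implicit description; information non-increase; Kolmogorov complexity; typicality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{model} fits an individual data sample if the sample looks random to someone who knows the model. To make this precise one has to say what it means to know the model, and the usual convention is that one is handed a shortest program for it. The convention is harmless as long as the program tells nothing beyond the model. Otherwise a sample may be rejected because of an accident of programming. We study this danger for programs that enumerate a finite set without announcing when they are done.

{\bf Two Description Formats:}
G\'acs, Tromp, and Vit\'anyi \cite{GTV} distinguish two ways to describe a finite set $S$. An {\em explicit} description yields the complete list of $S$. An {\em implicit} description yields an enumeration of $S$ and the number $\lfloor\log|S|\rfloor$, which is all that a two-part code needs. An element $x\in S$ is {\em typical} if its complexity given a shortest description of $S$ is about $\log|S|$. There are thus two notions of typicality, and \cite[Remark III.4]{GTV} leaves open whether the explicit one implies the implicit one.

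One expects that it does, because an enumeration seems to say less than a list. Often it says much less. The set of all strings of complexity at most $k$ has an implicit description of $O(\log k)$ bits, while its list determines a string of complexity greater than $k$.

{\bf The Question:}
Behind that remark lies a more general question, which to our knowledge has not been raised. {\em Can brevity force an enumerating program to disclose something that is not in the set it enumerates?} That is, can there be a set $S$ and a string $y$ such that all short implicit descriptions of $S$ tell more about $y$ than the list of $S$ does?

For explicit descriptions the answer is no. A shortest one can be computed from the list and its complexity, and computation does not increase information \cite{Le84,GTV}. For implicit descriptions this argument is not available. If we search for a short program that enumerates $S$, then every candidate we find may later print one more element.

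{\bf Background and Related Work:}
The later development of algorithmic statistics has concentrated on explicit models; see \cite{VV04}, the survey \cite{VS}, and, for recent results on constant randomness deficiency, \cite{Vo26}. The {\em length} of enumerating programs has been compared with the probability of enumerating a set by Chaitin \cite{Ch76}, Solovay \cite{So77}, Vereshchagin \cite{Ve07}, and Shekhovtsov and Zakharov \cite{SZ}. We use none of their bounds, but the view of a program as a token that moves upward through the finite sets belongs to that line of work. Hoyrup and Rojas \cite{HR} ask which properties of a computable object can be recognized from an arbitrary program for it. Our question concerns individual short programs, and what they tell about other strings.

The closest results concern conditional descriptions. Nearly shortest programs that turn one string into another need not carry the same information \cite{VVy}, but Muchnik \cite{Mu02} showed that one of them is simple given its output. He also constructed short conditional descriptions that hide their output from an eavesdropper, under a condition on the eavesdropper's knowledge that cannot be dropped \cite{Mu11}. For enumerations we shall see that the analog of the first theorem of Muchnik is false, and that hiding is nevertheless always possible.

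Several of our tools are adapted from elsewhere. The division of an unfinished enumeration into dyadic segments is used in \cite{BS80} and \cite{GTV}. Lemma~\ref{lem.weights} is a weighted relative of the pruning argument behind the thickness lemma of Raz and McKenzie \cite{RM}. Lemma~\ref{lem.levels} applies the method of conditional expectations \cite{AS}. The halving argument in Lemma~\ref{lem.stations} is the on-line matching technique of Musatov, Romashchenko, and Shen \cite{MRS}.

{\bf Outline of this Work:}
Section~\ref{s.def} fixes definitions. Section~\ref{s.short} treats shortest implicit descriptions. They can have only logarithmic mutual information with their set (Theorem~\ref{t.indep}), and they can compute an explicitly typical element (Theorem~\ref{t.typ}). This answers the question of \cite{GTV} in the negative, with the largest possible gap. Moreover, a single explicitly typical element can be far from typical for all descriptions within $c$ bits of the shortest, for $c$ almost as large as $\log\log|S|$ (Theorem~\ref{t.slack}).

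The rest of the paper proves the main result, Theorem~\ref{t.main}: once a logarithmic number of extra bits is allowed, nothing needs to be disclosed. Section~\ref{s.game} solves a combinatorial game in which tokens are exchanged between small bundles. Section~\ref{s.main} uses that game to build the descriptions.

\section{Complexity and Finite Sets}\label{s.def}

We identify strings with natural numbers, and logarithms are binary. Fix any universal prefix machine $U$. Let $K(x)$ and $K(x\mid y)$ be the associated complexities, and let $x^*$ be the first shortest program for $x$. See \cite{LV} for background.

\begin{notation}
As in \cite{GTV}, the signs $\lea$, $\gea$, and $\eqa$ stand for $\le$, $\ge$, and $=$ with an additive constant error.
\end{notation}

We use the additivity theorem of \cite{Ga74},
\begin{equation}\label{e.add}
K(x,y)\eqa K(x)+K(y\mid x^*),
\end{equation}
and write $I(x:y)=K(y)-K(y\mid x^*)$ for mutual information. Inside a complexity, a finite set $S$ stands for its sorted list. So $K(S)$ and $S^*$ always refer to the explicit format. Let $W_e$ be the recursively enumerable set with index $e$.

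\begin{definition}
An {\em implicit description} of a finite nonempty set $S$ is a program $p$ such that
\[
U(p)=\langle e,\lfloor\log|S|\rfloor\rangle,\qquad W_e=S .
\]
The least length of such a program is $\Ki(S)$. An element $x\in S$ is {\em explicitly typical} if $K(x\mid S^*)\eqa\log|S|$. It is {\em implicitly typical} if the same holds with the first shortest implicit description in place of $S^*$.
\end{definition}

Clearly $\Ki(S)\lea K(S)$. Call $p$ an {\em $n$-program} if $U(p)=\langle e,n\rangle$ for some $e$. During a simulation, such a program is {\em at} the finite set $T$ if $T$ is the part of $W_e$ enumerated so far. A program that has left a set never returns to it. By the coding theorem, the sum of $2^{-l(p)}$ over all $n$-programs is $O(2^{-K(n)})$, where $l(p)$ is the length of $p$. Hence there is an integer $c_0\ge0$ such that the number of $n$-programs of length at most $\ell$ is at most
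\begin{equation}\label{e.count}
2^{\ell-K(n)+c_0}.
\end{equation}

We also need the following tail bounds \cite{AS}. A sum of independent $0$--$1$ variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$. A sum of $m$ independent variables with mean zero and values in $[-1,1]$ exceeds $z>0$ with probability at most $e^{-z^2/2m}$.

A {\em dyadic interval} is a set of integers of the form $[r2^i,(r+1)2^i)$ with $r,i\ge0$. For $1\le N\le2^t$ and $t\ge1$, the interval $[0,N)$ is a disjoint union of at most $t$ of them.

\section{Shortest Implicit Descriptions}\label{s.short}

All examples in this section are initial segments of the natural numbers. Fix $n$ and put
\[
S_i=\{0,1,\ldots,2^n+i-1\},\qquad 0\le i<2^n .
\]
Then $\lfloor\log|S_i|\rfloor=n$ and $K(S_i)\lea K(n)+n$. By (\ref{e.add}) we have $K(z,S_i)\eqa K(n)+K(z,i\mid n^*)$ for every $z$, and therefore
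\begin{equation}\label{e.cond}
K(z\mid S_i^*)\gea K(z,i\mid n^*)-n .
\end{equation}

We shall run $2^a$ enumerations, called {\em sweeps}, one after another. A sweep begins at $S_0$. At $S_i$ it waits until a certain recursively enumerable test succeeds, and then it steps to $S_{i+1}$. When the test succeeds at the last set, the next sweep begins. If a sweep waits forever at $S_i$, then its $a$-bit number, together with $n^*$ and the other parameters of the process, gives an implicit description of $S_i$.

\subsection{Descriptions Independent of Their Sets}

\begin{lemma}\label{lem.sweep}
For all $a\le n$ there is an $i$ with $\Ki(S_i)\lea a+K(n)+K(a\mid n^*)$ such that every implicit description $p$ of $S_i$ of length less than $n+K(n)-c_0$ satisfies $K(p,i\mid n^*)\ge n+a-1$.
\end{lemma}

\begin{pf}
Call an $n$-program {\em short} if its length is less than $n+K(n)-c_0$. There are at most $2^{n-1}$ short programs by (\ref{e.count}), and given $n^*$ we can simulate them all. The test at $S_i$ succeeds when some short $p$ is currently at $S_i$ and we have discovered that $K(p,i\mid n^*)<n+a-1$. Call one such pair $(p,i)$ the witness of this step.

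Suppose that all sweeps finish. Each has $2^n$ different witnesses. If one of them, $(p,i)$, also served an earlier sweep, then $p$ was at $S_i$ when the present sweep began. For each $p$ this holds for at most one $i$. So every sweep has at least $2^{n-1}$ new witnesses. That gives $2^{n+a-1}$ different pairs of conditional complexity less than $n+a-1$, which is impossible.

Hence some sweep waits forever at some $S_i$, and this bounds $\Ki(S_i)$. A short description $p$ of $S_i$ is at $S_i$ from some moment on. Since the test never succeeds, $K(p,i\mid n^*)\ge n+a-1$.
\end{pf}

Together with (\ref{e.cond}) this proves:

\begin{theorem}\label{t.indep}
For all $a\le n$ there is a set $S$ with $\lfloor\log|S|\rfloor=n$,
\[
K(S)\lea n+K(n),\qquad \Ki(S)\lea a+K(n,a),
\]
such that every implicit description $p$ of $S$ of length less than $n+K(n)-c_0$ has $K(p\mid S^*)\gea a$.
\end{theorem}

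For example, take $a=\lfloor n/2\rfloor$. A shortest implicit description $p$ then has length $n/2+O(\log n)$, and $I(S:p)=O(\log n)$. The $n/2$ bits foreign to $S$ persist in longer descriptions, up to the length at which we can afford to name $|S|$ itself.

\subsection{Explicit Versus Implicit Typicality}

\begin{theorem}\label{t.typ}
For every $n$ there is a set $S$ with $\lfloor\log|S|\rfloor=n$ such that for every shortest implicit description $p$ of $S$ some $x\in S$ satisfies
\[
K(x\mid S^*)\eqa\log|S|,\qquad K(x\mid p)\eqa0 .
\]
\end{theorem}

\begin{pf}
We may assume that $n$ is large. Apply Lemma~\ref{lem.sweep} with $a=n-d$ and let $S=S_i$. Then $\Ki(S)\lea n+K(n)-d+K(d)$. Fix the constant $d$ so large that a shortest implicit description $p$ of $S$ is short in the sense of that proof. Thus $K(p,i\mid n^*)\gea2n$.

Let $x$ be the number of $p$ in the enumeration of the short programs. Then $x\le2^{n-1}$, so $x\in S$. Given $n^*$, each of $x$ and $p$ determines the other, and (\ref{e.cond}) gives $K(x\mid S^*)\gea n$. The opposite inequality holds for all elements of $S$.

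Next, $K(p\mid n^*)\gea K(p,i\mid n^*)-n\gea n$. Since $p$ determines $n$, (\ref{e.add}) gives $l(p)\gea K(p)\gea K(n)+n$. So $l(p)\eqa n+K(n)$. From $p$ and a constant number of bits we can therefore find $n$ and $K(n)$, then $n^*$, and then $x$.
\end{pf}

\begin{remark}
This cannot happen if $S$ is implicitly optimal for $x$, that is, if $K(x)\eqa\Ki(S)+\log|S|$. In that case $K(x\mid p)\gea K(x)-l(p)\eqa\log|S|$ for every shortest $p$. The theorem concerns typical sets and leaves the sufficient statistics of \cite{GTV} untouched.
\end{remark}

\subsection{Allowing a Few Extra Bits}

In Theorem~\ref{t.typ} the element depends on the description. We now find one element that defeats all nearly shortest descriptions.

\begin{lemma}\label{lem.cover}
Let $n$ be large, $r=2^{\lfloor n/2\rfloor-1}$, $1\le b\le n/4$, and $w=\lfloor n/(4b)\rfloor$. There are sets $Y_0,\ldots,Y_{2^n-1}\subseteq S_0$, each of size at most $2^{n-w+1}$, with the following property. If $Q_1,\ldots,Q_r$ are pairwise disjoint nonempty sets of at most $b$ indices each, then
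\[
\Bigl|\bigcup_{k\le r}\ \bigcap_{u\in Q_k}Y_u\Bigr|>2^{n-1}.
\]
\end{lemma}

\begin{pf}
Put each element of $S_0$ into each $Y_u$ independently with probability $2^{-w}$. Some set is too large with probability at most $2^n\exp(-2^{n-w}/3)$. For fixed $Q_1,\ldots,Q_r$, the elements miss the union independently, each with probability at most $(1-2^{-wb})^r\le\exp(-r2^{-n/4})$. There are at most $2^{nbr}$ choices of the $Q_k$, and at most $2^{2^n}$ choices of $2^{n-1}$ missing elements. So the property fails with probability at most
\[
2^{nbr+2^n}\exp(-r2^{3n/4-1}).
\]
Both probabilities tend to zero, uniformly in $b$.
\end{pf}

\begin{theorem}\label{t.slack}
There is a constant $c_1$ such that for all $n\ge2$ and $c\ge0$ there are a set $S$ with $\lfloor\log|S|\rfloor=n$ and $K(S)\lea n+K(n)$, and an explicitly typical $x\in S$, such that
\[
K(x\mid p)\le n-\frac{n}{c_1(c+2)^2\,2^{c}}+O(\log n)
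\]
for every implicit description $p$ of $S$ with $l(p)\le\Ki(S)+c$.
\end{theorem}

\begin{pf}
Let $a=\lfloor n/2\rfloor$. We run $2^a$ sweeps with a test that depends on $n^*$ and on a parameter $d$. A sweep that waits forever at $S_i$ shows that $\Ki(S_i)\le K(n)+a+K(d)+c_2$, with $c_2$ an absolute constant. Choose $d=c+2\log(c+2)+O(1)$ such that $d\ge c+K(d)+c_2$.

This time call an $n$-program {\em short} if its length is at most $K(n)+a+d$. Put $b=2^{d+c_0+3}$, so that $b=O((c+2)^22^c)$. By (\ref{e.count}) there are at most $b2^{a-3}$ short programs. If $n$ is bounded or $b>n/4$, then $S_0$ and any of its explicitly typical elements satisfy the theorem. Otherwise take the first family given by Lemma~\ref{lem.cover}, and assign its sets to the short programs in order of appearance. Write $Y_p$ for the set assigned to $p$.

Let $Q$ be the set of short programs currently at $S_i$. The test at $S_i$ succeeds if $|Q|>b$. It also succeeds if $Q$ is nonempty and we have discovered that $K(x,i\mid n^*)<2n-2$ for all $x\in\bigcap_{p\in Q}Y_p$.

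Suppose that all sweeps finish. Call a step from $S_i$ {\em stale} if some member of its $Q$ was already at $S_i$ when the sweep began. A sweep has at most $b2^{a-3}\le2^{n-3}$ stale steps. So for at least half of the $i$, at most $2^{a-2}$ of the $2^a$ steps from $S_i$ are stale. Fix such an $i$. The sets $Q$ of its other steps are pairwise disjoint, so at most $2^{a-3}$ of them have more than $b$ members. At least $2^{a-1}$ steps remain. By Lemma~\ref{lem.cover}, more than $2^{n-1}$ elements $x$ have $K(x,i\mid n^*)<2n-2$. Summing over $i$ gives more than $2^{2n-2}$ such pairs, which is impossible.

So some sweep waits forever at a set $S=S_i$. By the choice of $d$, all implicit descriptions of $S$ of length at most $\Ki(S)+c$ are short. From some moment on, $Q$ is exactly the nonempty set of short descriptions of $S$. As the test never succeeds, some $x\in\bigcap_{p\in Q}Y_p$ has $K(x,i\mid n^*)\ge2n-2$. By (\ref{e.cond}) it is explicitly typical. Finally, $Y_p$ can be computed from $p$, $n^*$, and $d$, so $K(x\mid p)\le n-\lfloor n/(4b)\rfloor+O(\log n)$ for all $p\in Q$.
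\end{pf}

For constant $c$ the loss is linear in $\log|S|$. For $c=\lfloor\gamma\log n\rfloor$ with fixed $0<\gamma<1$ it is still $\Omega(n^{1-\gamma}/\log^2n)$.

\section{An Exchange Game}\label{s.game}

This section is purely combinatorial. Let $t$ be a sufficiently large integer, let $m=t^7$, and let $M,A\le2^t$ be positive integers. There are $m$ {\em columns} of $M$ {\em tokens} each. An {\em arrangement} distributes the tokens over $M$ named {\em bundles}, so that each bundle gets one token from each column. Every token has a {\em list} of items, initially empty. The {\em frequency} $f_u(z)$ of an item $z$ in a bundle $u$ is the fraction of the tokens of $u$ whose lists contain $z$.

We choose the initial arrangement. An adversary then makes moves of two kinds, in any order.
\begin{itemize}
\item He adds a new item to the list of a token. He may do this at most $A$ times in all.
\item He {\em presents} an ordered pair $(u,v)$ of different bundles, and {\em gains} the number of items $z$ with $f_u(z)-f_v(z)>1/t$. We may then swap the tokens of $u$ and $v$ in any set of columns.
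\end{itemize}
We want to keep his total gain below $t^{O(1)}A$. It is easy to make the frequencies in the two presented bundles nearly equal. The difficulty is that the game may last exponentially long, so that small errors can accumulate on exponentially many items at once. Our strategy uses one potential for each order of magnitude of the gain. An exchange leaves the potentials for large gains {\em exactly} unchanged, down to the first one that it decreases.

\subsection{Pieces and Levels}

For each item $z$, number the tokens from $0$ in the order in which they receive $z$. The tokens whose numbers fill a dyadic interval form a {\em piece} of $z$, which is {\em born} when the last of them receives $z$. Pieces of different items count as different, even if they are equal as sets. The sizes of all pieces add up to at most $(t+1)A$.

A set $X$ of tokens {\em separates} $(u,v)$ if
\[
|X\cap u|-|X\cap v|>m/t^2 .
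\]
At any time the tokens that have $z$ form a disjoint union of at most $t$ pieces. Hence the gain of a presentation is at most the number $s(u,v)$ of pieces born so far that separate $(u,v)$.

Put $\Lambda=t^3$, and let $h\ge1$ be least with $\Lambda^h\ge A$. Then $h\le t$ and $\Lambda^h\le\Lambda A$.

\begin{lemma}\label{lem.levels}
We can effectively give each piece $X$, at its birth, a {\em level} $\ell(X)\in\{0,\ldots,h\}$ so that:

(a) $\sum_X|X|\Lambda^{\ell(X)}\le2(t+1)^2A$;

(b) if a presentation has positive gain, and $\ell$ is the highest level of a piece that separates it, then the gain is at most $3t^{11}\Lambda^{\ell}$.
\end{lemma}

\begin{pf}
Consider all triples $(u,v,j)$, where $u$ and $v$ are sets with one token from each column, and $1\le j\le h$. Their number $N$ is at most $t2^{2tm}$. A triple is {\em unserved} if no piece of level at least $j$ separates $(u,v)$. Put
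\[
\Phi=\frac1N\sum_{\text{unserved}}(1+\Lambda^{-j})^{s(u,v)}
+\frac{\sum_X|X|\Lambda^{\ell(X)}}{(t+1)^2A}.
\]
Initially $\Phi=1$. Suppose that a newborn piece $X$ gets a random level, which is at least $j$ with probability $\Lambda^{-j}$ for $0\le j\le h$. The first term does not grow in expectation, because $(1-\Lambda^{-j})(1+\Lambda^{-j})\le1$. The expectation of $\Lambda^{\ell(X)}$ is at most $t+1$. So some level increases $\Phi$ by at most $|X|/((t+1)A)$, and we choose such a level. Then $\Phi\le2$ at all times, which gives (a).

For (b), if $\ell=h$ then the gain is at most $A\le\Lambda^h$. Otherwise $(u,v,\ell+1)$ is unserved. Since $1+x\ge2^x$ on $[0,1]$, we get $s(u,v)\le\Lambda^{\ell+1}\log(2N)\le3t^{11}\Lambda^\ell$.
\end{pf}

\subsection{Weights with Many Minima}

A {\em weight} on a finite set $\Omega$ is a function with values in $\{1,2,4,\ldots\}$. The next lemma raises a weight slightly, so that its minimum over each of many given sets is attained often, and never at an exceptional point.

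\begin{lemma}\label{lem.weights}
Consider a finite indexed family of nonempty sets $F\subseteq\Omega$ in which every point lies in at most $D\ge1$ members. Let $\epsilon\le1/(32D)$ and $\delta\le1$ be integer powers of two. For each $F$ let $G_F,E_F\subseteq F$ satisfy $|G_F|\ge\delta|F|$ and $|E_F|\le\epsilon\delta|F|$. From any weight $w^0$ we can compute a weight $w\ge w^0$ with $\sum_\Omega w\le2\sum_\Omega w^0$ such that for every $F$, writing $\theta_F=\min_{G_F}w$:

(a) $w=\theta_F$ on at least $\epsilon|G_F|$ points of $G_F$;

(b) $w\ge2\theta_F$ on $E_F$;

(c) $w\ge\epsilon\delta\theta_F$ on $F$.
\end{lemma}

\begin{pf}
Start with $w=w^0$. Let $q_F$ be the $\lceil\epsilon|G_F|\rceil$th smallest of the current values of $w$ on $G_F$, counted with multiplicity. To {\em repair} $F$, let $q=q_F$ and raise $w$, where necessary, to $q$ on $G_F$, to $2q$ on $E_F$, and to $\epsilon\delta q$ on $F$. The result is again a weight. As long as some repair would change $w$, perform one that does.

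Fewer than $\epsilon|G_F|$ points of $G_F$ have a value below $q$. So a repair adds at most
\[
\epsilon|G_F|q+2q|E_F|+\epsilon\delta q|F|\le4\epsilon|G_F|q
\]
to the total weight. Successive repairs of the same $F$ use strictly increasing powers of two as $q$. At any moment, therefore, all repairs of $F$ together have added at most $8\epsilon|G_F|q_F$. This is at most $16\epsilon\sum_Fw$, since $w\ge q_F$ on at least half of $G_F$. Summing over $F$ gives
\[
\sum_\Omega w\le\sum_\Omega w^0+16\epsilon D\sum_\Omega w .
\]
Thus $\sum_\Omega w\le2\sum_\Omega w^0$ throughout, and the process stops. At the end no repair changes $w$. Hence $\theta_F=q_F$, and (a)--(c) hold.
\end{pf}

\subsection{The Strategy}

\begin{theorem}\label{t.game}
There is a strategy, computable from $t,M,A$, against which the total gain of the adversary is at most $t^{15}A$.
\end{theorem}

\begin{pf}
Let $\Omega$ be the set of arrangements. For an ordered pair $(u,v)$ of bundles, a {\em fiber} is a class of $2^m$ arrangements that differ only by swaps between $u$ and $v$. Counting the fibers of different pairs separately, each arrangement lies in at most $D=2^{2t}$ fibers. Put $\epsilon=2^{-3t}$.

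A {\em $j$-record} is a sequence $\rho$ of at most $(t+1)A$ pairs $(X,\ell)$, where $X$ is a nonempty set of tokens and $j\le\ell\le h$. For every $j$-record $\rho$ we define a weight $w_j^\rho$ on $\Omega$ with mean at most $4$, and in every fiber $F$ a subset $F_j^\rho$ with
\[
|F_j^\rho|\ge\epsilon^{h+1-j}|F| .
\]
We use downward induction on $j=h,\ldots,0$, and for each $j$ downward induction on the length of $\rho$. Apply Lemma~\ref{lem.weights} with $\delta=\epsilon^{h-j}$ and the following data.
\begin{itemize}
\item If $j=h$ then $G_F=F$. Otherwise $G_F=F_{j+1}^{\rho'}$, where $\rho'$ is $\rho$ without its pairs of level $j$.
\item If $F$ is a fiber of $(u,v)$, then $E_F$ consists of the arrangements in $F$ in which some set occurring in $\rho$ separates $(u,v)$. In a random member of $F$ the columns are swapped independently, so
\[
|E_F|/|F|\le(t+1)Ae^{-t^3/2}\le\epsilon^{h+1}\le\epsilon\delta .
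\]
\item The weight $w^0$ is the pointwise maximum of $1$ and of the functions $2^{-2t|X|}w_j^{\rho(X,\ell)}$, over all $j$-records $\rho(X,\ell)$ that extend $\rho$ by one pair. Since
\[
\sum_{(X,\ell)}2^{-2t|X|}\le(t+1)\sum_{r\ge1}(mM2^{-2t})^r\le\tfrac14,
\]
the mean of $w^0$ is at most $2$.
\end{itemize}
Let $w_j^\rho$ be the resulting weight, and let $F_j^\rho$ be the set of all points of $G_F$ at which it equals $\theta_F$. This completes the induction.

During the game we assign levels by Lemma~\ref{lem.levels}. Write $w_j$ and $F_j$ for the objects belonging to the record of all pieces of level at least $j$ born so far. For every fiber we have
\[
\emptyset\ne F_0\subseteq F_1\subseteq\cdots\subseteq F_h\subseteq F_{h+1}:=F .
\]
The potential of the current arrangement $\omega$ is
\[
V=\sum_{j=0}^h\Lambda^j\log w_j(\omega)\ \ge\ 0 .
\]
We start from an arrangement with $\sum_jw_j(\omega)\le4(h+1)$. Initially, then, $V\le2t^3A\log(4t+4)$.

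The birth of a piece $X$ of level $\ell$ does not affect $w_j$ for $j>\ell$. For $j\le\ell$ it multiplies $w_j(\omega)$ by at most $2^{2t|X|}$, by the choice of $w^0$. So it adds at most $4t|X|\Lambda^\ell$ to $V$. By Lemma~\ref{lem.levels}(a), all births together add at most $8t(t+1)^2A$.

After a presentation with gain zero we do nothing. Suppose that the gain is positive. Let $F$ be the fiber of the presented pair that contains $\omega$. We move to any $\omega'\in F_0$.

Let $\ell$ be the highest level of a piece that separates the pair in $\omega$. By Lemma~\ref{lem.weights}(b) we have $\omega\notin F_\ell$. Let $i\ge\ell$ be largest with $\omega\notin F_i$. For $j>i$ both arrangements lie in $F_j$, so $w_j(\omega')=w_j(\omega)$. Since $\omega\in F_{i+1}\setminus F_i$ and weights are powers of two, $w_i(\omega')\le w_i(\omega)/2$. For $j<i$, Lemma~\ref{lem.weights}(c) gives $w_j(\omega')\le2^{3t(t+1)}w_j(\omega)$. Hence $V$ drops by at least
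\[
\Lambda^i-3t(t+1)\frac{\Lambda^i}{\Lambda-1}\ \ge\ \frac{\Lambda^\ell}{2}.
\]
By Lemma~\ref{lem.levels}(b), the gain is at most $6t^{11}$ times this drop. The total gain is therefore at most
\[
6t^{11}\bigl(2t^3\log(4t+4)+8t(t+1)^2\bigr)A\le t^{15}A .
\]
All objects used are finite and were constructed effectively.
\end{pf}

\section{Information Non-Increase}\label{s.main}

We now build new enumerating programs, the tokens, that accompany all programs of a given length $a$. A token that simply copied one program would know what that program knows. We therefore pass tokens from one program to another. Whenever many tokens at a set $T$ make a string $y$ simple, we mark $y$ at $T$. If there are few marks in all, then a marked string is simple given $T$ itself. Theorem~\ref{t.game} will bound the number of marks.

\subsection{Positions, Clients, and Tokens}

Fix parameters $\pi=\langle n,a,\sigma,s\rangle$ with $n$ large, $a<\sigma\le2n$, and $s\le n$. Everything below is effective given $\pi$. Put
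\begin{gather*}
t=4n^2,\quad m=t^7,\quad L=n2^n,\quad B=32\sigma^22^{\sigma-a},\\
M=2^a\bigl(1+2nt(2+2\sigma^2)\bigr),\quad A=mML .
\end{gather*}
Then $M=2^an^{O(1)}$ and $2^\sigma A\le2^t$. We take the tokens and bundles of Section~\ref{s.game} with these parameters, and dovetail three processes.
\begin{itemize}
\item We enumerate the {\em positions}, which are the finite sets $T$ with $K(T)<\sigma$. There are fewer than $2^\sigma$.
\item We simulate the {\em clients}, which are the $2^a$ programs of length $a$. Whenever a client is at a position that has already appeared, this becomes the client's position. It remains so until the client gets another one. The positions of a client form an increasing chain.
\item We enumerate the list of every token $\tau$. It consists of the items $(y,k,i)$ with
\[
1\le k\le n,\quad K(y\mid\pi,\tau)<k,\quad 0\le i<2^{n-k}.
\]
A list has fewer than $L$ items, so there are at most $A$ additions.
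\end{itemize}
Each process causes only finitely many changes.

Every token enumerates a set under our control, initially empty. A bundle is {\em below} $T$ if the sets of all its tokens are contained in $T$. In that case we may {\em move} it to $T$, by letting each token enumerate the rest of $T$.

\subsection{Stations}

A token cannot move down, and we cannot afford a bundle for every position. We therefore store bundles at a sparse set of positions and lend them out. A {\em request} is a chain $T_1\subset\cdots\subset T_B$ of positions that have already appeared. A {\em round} is a sequence of pairwise disjoint requests, arriving one at a time.

\begin{lemma}\label{lem.stations}
As the positions appear, we can open at most $2\sigma^22^a$ {\em stations}, each located at a position, so that every round can be served as follows. Each request $T_1\subset\cdots\subset T_B$ is at once assigned a station, not used before in that round, whose location $T$ satisfies $T_1\subseteq T\subseteq T_B$.
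\end{lemma}

\begin{pf}
Number the positions from $0$ in order of appearance. A {\em batch} is a set of positions whose numbers fill a dyadic interval. The sizes of all batches add up to at most $\sigma2^\sigma$. A {\em span} of a batch $Q$ is a set $\{T\in Q:T'\subseteq T\subseteq T''\}$ with $T',T''\in Q$.

When a batch $Q$ is complete, we select at most $2^{a-\sigma+1}|Q|$ of its members with the following property: for every $r\ge1$, every union of $r$ spans that has at least $rB/\sigma$ members contains at least $r$ selected ones. To see that this is possible, select each member independently with probability $2^{a-\sigma}$. The size bound fails with probability at most $1/2$. For a fixed union the expected number of selected members is at least $32\sigma r$. So the property fails with probability at most $\sum_{r\ge1}2^{2\sigma r}e^{-4\sigma r}<1/2$. We find a good selection by search. At each selected position we open $\sigma$ stations for $Q$, labeled $1,\ldots,\sigma$. This gives the stated total.

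When a request arrives, the positions seen so far form a union of at most $\sigma$ batches. Send the request to a batch $Q$ that contains at least $B/\sigma$ of its members, and consider the span between the least and the greatest of these. Assign an unused station for $Q$ in this span, with the least possible label.

Suppose that this fails, and consider the first failure. Let $R_j$ be the set of requests of the round sent to that batch so far, including the failed one, that received no label $\le j$. Let $1\le j\le\sigma$. The requests are disjoint, so the spans of those in $R_j$ contain at least $|R_j|$ stations for $Q$ with label $j$. All these stations went to requests in $R_{j-1}\setminus R_j$. Hence $|R_{j-1}|\ge2|R_j|$. Since $R_\sigma$ is nonempty, $|R_0|\ge2^\sigma$. This exceeds the number of positions.
\end{pf}

\subsection{The Construction}

We shall {\em mark} items at positions, and marks are permanent. For a bundle $v$ and $0\le j\le2n$ put
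\[
Z_j(v)=\{z:f_v(z)\ge(4n-j)/t\}.
\]
These sets grow with $j$. The threshold is $1/n$ for $j=0$ and $1/(2n)$ for $j=2n$, so $|Z_j(v)|\le2nL$. Call $v$ {\em $j$-exposed} at $T$ if at least $2^j$ items of $Z_j(v)$ are not marked at $T$. This implies
\begin{equation}\label{e.rank}
2^j\le2nL,\quad\text{and hence}\quad j<2n .
\end{equation}

{\bf Escorts and Events:}
Every client has one bundle, its {\em escort}, which we move to each new position of the client. After each change in the three processes we carry out {\em events}, as long as some escort is $0$-exposed at the position of its client. Each event has a {\em rank} $j<2n$. The events of each rank are numbered $0,1,2,\ldots$ separately.

{\bf Lines and Windows:}
A {\em line} is a pair $(j,i)$ with $0\le j<2n$ and $1\le i\le t$. Its {\em windows} are the dyadic intervals of length $2^i$ in the numbering of the events of rank $j$. The first window is open from the start, and each later one opens when its predecessor closes. When a window opens, each client owns two bundles of that line, called $g_0$ and $g_1$, and each station stores one. Bundles for stations not yet opened are kept in reserve. With the escorts this accounts for all $M$ bundles. The bundles of line $(j,i)$ have rank $j$, and escorts have rank $0$.

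{\bf Blocks and Guards:}
During a window, each client collects some of its positions into consecutive {\em blocks} $1,2,\ldots$. A block is complete when it has $B$ positions, and the first incomplete block is {\em current}. Block $r$ has a bundle $g_r$ as its {\em guard}, from the moment it becomes current until the window closes. A block of a line $(j,i)$ has rank $j$. It becomes {\em spoiled} when, during this period, its guard takes part in a presentation, or the tokens of its guard have received at least $2^{j-1}$ list additions in total. A client {\em holds} its escort and the guards of its current blocks, one on each line.

An event for a client $q$ whose escort is $0$-exposed at its position $T$ consists of five steps.
\begin{enumerate}
\item Let $j$ be largest such that $q$ holds a bundle of rank at most $j$ that is $j$-exposed at $T$. Let $v$ be such a bundle. The event has rank $j$.

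\item Mark at $T$ all items of $Z_{j+1}(u)$, where $u$ ranges over the escort of $q$ and the $t$ guards of rank $j$ that $q$ holds.

\item Suppose that there was an earlier event of rank $j$ at $T$, for any client. Take the shortest window that contains the latest such event and the present one. By step 4 of an earlier event, $T$ lies in exactly one block of this window. {\em Charge} the present event to that block, and let $g$ be its guard. If the block is not spoiled, move $v$ and $g$ to $T$, present $(v,g)$, and swap tokens according to Theorem~\ref{t.game}.

\item For each line $(j,i)$ in whose open window this is the first event at $T$, append $T$ to the current block of $q$. If this completes block $r$, submit the block as a request in the sense of Lemma~\ref{lem.stations}, each window being a separate round. The client borrows the bundle of this line from the assigned station. That bundle becomes $g_{r+1}$.

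\item Close every window of which this is the last event. A client that has completed $R$ blocks in it hands $g_{r-1}$ to the station assigned to block $r$, for $r=1,\ldots,R$. It keeps $g_R$ and $g_{R+1}$ as its two bundles for the next window.
\end{enumerate}
Note that a station gets back an older bundle than the one it lent. This is what makes it possible to repay loans although tokens only move up.

\subsection{Properties of the Construction}

\begin{lemma}\label{lem.legal}
There are fewer than $2^t$ events, and all prescribed moves are possible. A presentation in an event of rank $j$ involves two different bundles and has gain at least $2^{j-1}$.
\end{lemma}

\begin{pf}
Step 2 makes at least one new mark, because the escort is $0$-exposed. There are fewer than $2^\sigma$ positions and at most $A$ items, so there are fewer than $2^t$ events. In particular, the window in step 3 exists. The blocks of a window are pairwise disjoint chains, so Lemma~\ref{lem.stations} applies in step 4.

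We check by induction that on every line:

(i) a stored bundle is below the location of its station;

(ii) all bundles $g_r$ of a client are below its position, or below the empty set if it has no position yet;

(iii) $g_0$ is below every member of block 1, and if block $r$ is complete, then $g_r$ is below its greatest member.

\noindent
A borrowed bundle satisfies (ii), by (i) and Lemma~\ref{lem.stations}. The bundle $g_0$ does not move during the window. A guard moves only to a member of its own block or, while that block is current, to its client's position. Tokens are swapped only between bundles that have just been moved to the same position. This preserves (ii) and (iii). By (iii), $g_{r-1}$ is below the least member of block $r$, and hence below the location of the station assigned to that block. So step 5 preserves (i).

Consider a presentation in step 3. The bundle $v$ is held by $q$, so it is below $T$. The guard $g$ of an unspoiled block has not moved since that block became current. By (ii) at that time, it is below every member of the block, including $T$.

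In the event that appended $T$ to this block, step 2 marked $Z_{j+1}(g)$ at $T$. Since then $g$ has kept its tokens, and fewer than $2^{j-1}$ items have changed their frequency in $g$. At the start of the present event, at least $2^j$ items of $Z_j(v)$ were unmarked at $T$. More than $2^{j-1}$ of them therefore lie outside $Z_{j+1}(g)$. Each such item $z$ has $f_v(z)-f_g(z)>1/t$. In particular $v\ne g$.
\end{pf}

\begin{lemma}\label{lem.marks}
The total number of marks is at most $2^{\sigma+n}n^{O(1)}$.
\end{lemma}

\begin{pf}
Let $N_j$ be the number of blocks of rank $j$ that are ever spoiled. A presentation in an event of rank $j$ spoils at most two blocks, both of rank at most $j$, and it gains at least $2^{j-1}$. A list addition counts toward spoiling at most one block. So Theorem~\ref{t.game} gives
\begin{equation}\label{e.spoil}
\sum_j2^{j-1}N_j\le2t^{15}A+A .
\end{equation}

Suppose that an event at $T$ is charged to a block. Since the window in step 3 is the shortest one, the previous event of that rank at $T$ lies in its first half. The charged event is thus the first one at $T$ in the second half. Hence a block is charged at most once for each of its members, and so at most $B$ times. Every charged block is spoiled by the end of step 3. Only the first event of each rank at each position is not charged. So there are at most $2^\sigma+BN_j$ events of rank $j$.

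By the maximality of $j$ in step 1, none of the bundles $u$ in step 2 is $(j+1)$-exposed at $T$. An event of rank $j$ therefore makes fewer than $(t+1)2^{j+1}$ new marks. Summing over the ranks allowed by (\ref{e.rank}), and using (\ref{e.spoil}), we find at most
\[
(t+1)\bigl(8nL\,2^\sigma+4(2t^{15}+1)BA\bigr)
\]
marks. Both $L2^\sigma$ and $BA$ are $2^{\sigma+n}n^{O(1)}$.
\end{pf}

\subsection{The Non-Increase Law}

\begin{theorem}\label{t.main}
There is a constant $C$ with the following property. Let $n\ge2$, and let $S$ be a finite nonempty set with $K(S)\le n$ and $\log|S|\le n$. Then $S$ has a nonempty list of at most $n^C$ implicit descriptions, each of length at most $\Ki(S)+C\log n$, such that for every string $y$ with $K(y\mid S)\le n$ the inequality
\[
K(y\mid p)\ge K(y\mid S)-C\log n
\]
fails for less than a fraction $1/n$ of the descriptions $p$ in the list.
\end{theorem}

\begin{pf}
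For bounded $n$ one shortest description will do, if $C$ is large enough. For large $n$, run the construction with
\[
a=\Ki(S),\quad \sigma=\max\{K(S),a\}+1,\quad s=\lfloor\log|S|\rfloor .
\]
Then $\sigma\eqa K(S)$, so $\sigma\le2n$. The set $S$ is a position, and a shortest implicit description of $S$ is a client whose final position is $S$. After finitely many changes the construction reaches a final state. Let $v$ be the escort of this client in that state. All tokens of $v$ enumerate exactly $S$, and $v$ is not $0$-exposed at $S$.

From $\pi$ and the name of a token $\tau$ we can compute an index $e$ of the set that $\tau$ enumerates. There are $2^an^{O(1)}$ tokens, so we can also find a program $p_\tau$ for $\langle e,s\rangle$ of length at most $a+O(\log n)$. Our list consists of the $m$ programs $p_\tau$ with $\tau\in v$. Since $p_\tau$ is computable from $\pi$ and $\tau$,
\begin{equation}\label{e.token}
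K(y\mid p_\tau)\gea K(y\mid\pi,\tau).
\end{equation}

For $1\le k\le n$, call a pair $(T,y)$ {\em $k$-covered} if all $2^{n-k}$ items $(y,k,i)$ are eventually marked at $T$. These pairs can be enumerated from $\pi$ and $k$, and by Lemma~\ref{lem.marks} there are at most $2^{\sigma+k}n^{O(1)}$ of them. If $(S,y)$ is $k$-covered, then $K(S,y)\le K(S)+k+O(\log n)$. By (\ref{e.add}), and since $K(S)\le n$, this gives
\[
K(y\mid S)<k+C'\lceil\log n\rceil
\]
for an absolute integer constant $C'$.

Given $y$, put $k=K(y\mid S)-C'\lceil\log n\rceil$. If $k<1$ there is nothing to prove. Otherwise $(S,y)$ is not $k$-covered, so some item $(y,k,i)$ is never marked at $S$. Its frequency in $v$ is less than $1/n$. That is, fewer than $m/n$ tokens $\tau\in v$ have $K(y\mid\pi,\tau)<k$. For the others, (\ref{e.token}) gives the claim.
\end{pf}

\begin{corollary}\label{c.info}
Let $S$ and $n$ be as in Theorem~\ref{t.main}, and let $y_1,\ldots,y_n$ have complexity at most $n$. Some implicit description $p$ of $S$, of length at most $\Ki(S)+O(\log n)$, satisfies
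\[
I(p:y_k)\le I(S:y_k)+O(\log n),\qquad k=1,\ldots,n .
\]
\end{corollary}

\begin{pf}
Apply the theorem with $n+O(1)$ in place of $n$. Each $y_k$ excludes less than a fraction $1/n$ of the list, so some $p$ remains. Replacing $p$ and $S$ by $p^*$ and $S^*$ in the conditions changes the complexities by $O(\log n)$.
\end{pf}

Every $x\in S$ has $K(x\mid S)\lea\log|S|$. So in the same way we obtain:

\begin{corollary}\label{c.typ}
Let $S$ and $n$ be as in Theorem~\ref{t.main}. If $x$ is explicitly typical in $S$, then $K(x\mid p)\ge\log|S|-O(\log n)$ for some implicit description $p$ of $S$ of length at most $\Ki(S)+O(\log n)$.
\end{corollary}

\begin{remark}
The allowance $O(\log n)$ in length cannot be reduced to $o(\log n)$, even in Corollary~\ref{c.typ}. By Theorem~\ref{t.slack}, the loss in $K(x\mid p)$ can then be $n^{1-o(1)}$.

Nor can one description serve all strings $y$ at once. For the sets of Theorem~\ref{t.indep} with $a=\lfloor n/2\rfloor$, every description $p$ in the list fails for $y=p$. The same sets show that Theorem~\ref{t.main} is not a case of the non-increase law for randomized computation. A fixed randomized algorithm with input $S$ produces a member of the list with probability at most $2^{-a}n^{O(1)}$.
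\end{remark}

\section{Conclusion}

A shortest implicit description can consist almost entirely of information foreign to its set, and this information can single out an element that the complete list leaves random. Implicit typicality, when defined through a shortest program, is therefore not implied by explicit typicality. Yet the nearly shortest descriptions have no such information in common: if a string is simple given each of them, then it is simple given the set, up to logarithmic terms. The implication between the two kinds of typicality is thus restored, with logarithmic precision, if one takes the most favorable description within logarithmically many bits of the shortest. No smaller order of allowance suffices.

We have not determined the best constant in that allowance, nor whether the loss in $K(y\mid p)$ can be made constant. Our proof also uses the list of $S$ in an essential way, so the corresponding question for infinite recursively enumerable sets remains open.

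\end{document}
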